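\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ec}{\mathcal{E}}

\begin{document}
\title{Noisy Generalized Separable Nonnegative Matrix Factorization\\ in Polynomial Time, Without Conditioning Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonnegative matrix factorization (NMF) approximates a matrix by a sum of $r$ nonnegative rank-one terms. The matrix is generalized separable (GS) when each term is built on one of its own columns or on one of its own rows. Pan and Gillis introduced this model and asked for efficient algorithms with guarantees in the presence of noise, like those available when only columns are used. In this paper, we give such an algorithm. If $M\in[0,1]^{m\times n}$ has a normalized GS decomposition with $r$ terms and entrywise error $\epsilon$, then an NMF with at most $r$ terms and entrywise error $\epsilon\,(r\log(2/\epsilon))^{O(1)}$ can be computed in randomized polynomial time. The noise is adversarial, the bound does not depend on $m$ or $n$, and nothing is assumed about rank, conditioning or uniqueness. The algorithm strengthens the convex model $M\approx MX+YM$ with disjunctive constraints, and uses its fractional solutions to split $M$ into pieces that are each nearly separable by columns or by rows. When the noiseless matrix has a unique NMF, its rank-one terms are recovered with an error that vanishes with the noise.
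\end{abstract}

\section{Introduction}

In nonnegative matrix factorization (NMF), a matrix $M\in\R^{m\times n}_+$ is approximated by a sum of $r$ nonnegative rank-one terms $W(:,k)H(k,:)$. When $M$ records how often words occur in documents, these terms are topics. The problem is NP-hard~\cite{Vav}. The best known tractable case is that of separable matrices, for which the columns of $W$ can be taken among those of $M$. Arora, Ge, Kannan and Moitra~\cite{AGKM} proved that this case remains tractable under noise, which is what makes it usable on data.

Separability asks for a pure document for every topic or, after transposition, for an anchor word for every topic. Pan and Gillis~\cite{PG} proposed to let each topic make its own choice between the two, and called the resulting matrices generalized separable (GS). The gain can be large: they construct matrices that are described by three columns and three rows, although a separable decomposition needs all the columns or all the rows. They also give a convex model and a greedy heuristic, both successful in experiments. They prove no guarantee for either, and they conclude by asking for efficient algorithms that are provably correct under noise, possibly under an additional condition such as uniqueness.

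Here is the noisy version of their model. Throughout, $\|A\|=\max_{i,j}|A(i,j)|$. A nonnegative matrix is column-substochastic (resp.\ row-substochastic) if its column sums (resp.\ row sums) are at most one.

\begin{defn}\label{def:gs}
A matrix $M\in[0,1]^{m\times n}$ is \emph{$(r,\epsilon)$-GS} if there are a set $\K_1$ of columns and a set $\K_2$ of rows with $|\K_1|+|\K_2|\le r$, a column-substochastic matrix $P_1$ with $P_1(:,\K_1)=I$, and a row-substochastic matrix $P_2$ with $P_2(\K_2,:)=I$, such that
\begin{equation}\label{eq:gs}
\|M-M(:,\K_1)P_1-P_2M(\K_2,:)\|\le\epsilon .
\end{equation}
\end{defn}

Substochastic weights are the usual normalization in separable NMF, and the scaled GS matrices of~\cite[Section~3.1]{PG} have them. In fact, any noiseless GS matrix without zero rows or columns has them once each entry is divided by the product of its row sum and its column sum. To see this, sum the inequality $M(:,\K_1)P_1\le M$ over each column and $P_2M(\K_2,:)\le M$ over each row. If $M^0$ is $(r,0)$-GS, then every $M\in[0,1]^{m\times n}$ with $\|M-M^0\|\le\epsilon/3$ is $(r,\epsilon)$-GS.

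\begin{theorem}\label{th:main}
There is a randomized algorithm which, given an integer $r\ge1$, a rational $\epsilon\in(0,1/2]$ and a rational $(r,\epsilon)$-GS matrix $M$, returns $W\in\R_+^{m\times r}$ and $H\in\R_+^{r\times n}$ such that, with probability at least $1/2$,
\[
\|M-WH\|=O(q^{20}\epsilon),\qquad\text{where } q=r\big(\lceil\log_2(1/\epsilon)\rceil+2\big).
\]
The implied constant is absolute. The running time is polynomial in $r$ and in the encoding lengths of $M$ and $\epsilon$.
\end{theorem}

The selected columns and rows may be linearly dependent or nearly equal, and $M$ may have many different GS decompositions. Since the error of an output can be evaluated, repetition increases the success probability, and an unknown $\epsilon$ is handled by trying successive powers of $1/2$. For fixed $r$, the dependence on $\epsilon$ is optimal up to logarithmic factors: the matrix $\epsilon I_{r+1}$ is $(r,\epsilon)$-GS, and it is at distance at least $\epsilon/(r+1)$ from all matrices of rank at most $r$.

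The output of Theorem~\ref{th:main} is an NMF, and its factors need not be columns or rows of $M$. Under uniqueness, we also obtain factors of that form; see Corollary~\ref{cor:rec}.

\subsection{Related problems}

Noisy separable NMF can be solved by linear programming~\cite{AGKM,BRRT,GL} or by successive projections~\cite{GV}. These guarantees involve a condition number of $W$. Blum, Har-Peled and Raichel~\cite{BHR} approximate convex hulls without a condition number, at the price of selecting more points. All these methods work on one side of the matrix and look for extreme points. In a GS matrix, every column and every row can be extreme.

Several other variants of separability have been studied. Subset-separable NMF~\cite{GZ} has a robust polynomial-time algorithm, under a singular value bound and general position assumptions on the faces that contain the data. Smooth separable NMF~\cite{PLNG} has a robust convex model, and is a special case of separable NMF. Co-separable NMF~\cite{PN} requires both $M$ and $M^T$ to be separable. None of these results covers Definition~\ref{def:gs}. Trying all pairs $(\K_1,\K_2)$ takes time $(m+n)^{O(r)}$, and we know of no published polynomial-time algorithm that returns $r$ terms with an error guarantee for noisy GS matrices.

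We use the relaxation $M\approx MX+YM$ and the zero block $M(\K_2,\K_1)$ from~\cite{PG}. We strengthen the relaxation with two standard tools from integer programming, namely the disjunctive formulation of Balas~\cite{Bal} and rounding cuts in the manner of Chv\'atal~\cite{Chv}. Other borrowed ideas are credited where they are used.

\subsection{Outline and contribution of the paper}

If $M=MX+YM$ with $X,Y\ge0$, then $M=\sum_k\binom tk Y^{t-k}MX^k$ for all $t$. As in the classical solution of the Hausdorff moment problem~\cite[Chapter~VII]{Fel}, one can hope to split $M$ by grouping the terms of this nonnegative expansion. Noise creates two obstacles. The map $Z\mapsto ZX+YZ$ can double an error at each step. Moreover, without conditioning, no threshold separates the entries of $M$ that should be zero from the others.

In Section~\ref{sec:prop}, we deal with the second obstacle by using all dyadic thresholds at once. In Section~\ref{sec:model}, we build these thresholds into a linear program and describe the algorithm. Section~\ref{sec:analysis} is the core of the paper. We prove that errors grow only polynomially for the solutions of this program (Lemma~\ref{lem:stab}), and we deduce that the algorithm splits $M$ into nearly separable pieces with at most $r$ generators in total (Theorem~\ref{th:split}). In Section~\ref{sec:sep}, we factorize the pieces and prove Theorem~\ref{th:main}. In Section~\ref{sec:cons}, we treat the recovery of the factors and noise measured in the Euclidean norm.

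\section{Properties of Noisy GS Matrices}\label{sec:prop}

Let $M$ be $(r,\epsilon)$-GS, let $q\ge3$ be as in Theorem~\ref{th:main}, and set
\[
N=2q^3,\qquad T=12N,\qquad \xi=(T+1)\epsilon,\qquad \tau=3q\xi=O(q^4\epsilon),\qquad \theta_s=2^s\tau .
\]
The value of $N$ ensures that
\begin{equation}\label{eq:N}
\Big(1-\frac1{2q^2}\Big)^N\le e^{-q}\le\epsilon .
\end{equation}
If $\tau\ge1$ or $\|M\|\le\epsilon$, then $WH=0$ satisfies Theorem~\ref{th:main}, so we exclude these cases. Let $L$ be the smallest integer with $\theta_L\ge1$. Then $L\ge1$, $\theta_L<2$ and $r(L+2)\le q$.

Inequalities between matrices are entrywise, and a scalar added to a matrix is added to each entry. We write $A\approx_kB$ for $\|A-B\|=O(q^k\epsilon)$, with an absolute implied constant.

A \emph{line} of $M$ is a column or a row. For the analysis, we fix a decomposition~\eqref{eq:gs} and let $\K$ be the disjoint union of $\K_1$ and $\K_2$. It is not empty since $\|M\|>\epsilon$. The rank-one terms are $Z_j=M(:,j)P_1(j,:)$ for $j\in\K_1$, and $Z_i=P_2(:,i)M(i,:)$ for $i\in\K_2$. They satisfy
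\begin{equation}\label{eq:terms}
\Big\|M-\sum_{v\in\K}Z_v\Big\|\le\epsilon,\qquad 0\le Z_v\le M+\epsilon,\qquad \|Z_v\|\le1 .
\end{equation}

Let $\B$ be the polytope of pairs $(X,Y)$ such that $X\in\R_+^{n\times n}$ is column-substochastic, $Y\in\R_+^{m\times m}$ is row-substochastic, and $\|M-MX-YM\|\le\epsilon$.

\begin{defn}[Levels]\label{def:level}
For a column $j$ and $s\in\{0,\dots,L\}$, let $\B_{j,s}$ be the set of pairs $(X,Y)\in\B$ such that
\begin{itemize}
\item $\|YM(:,j)\|\le\theta_s$, and
\item if $s\ge1$, then $X(l,:)=0$ unless some row $i$ has $M(i,j)>\theta_s/2$ and $M(i,l)\le\epsilon$.
\end{itemize}
For a row $i$, let $\B_{i,s}$ be the set of pairs $(X,Y)$ such that $(Y^T,X^T)$ satisfies these conditions for the matrix $M^T$, its column $i$, and the index $L-s$.
\end{defn}

Each $\B_{v,s}$ is a polytope, possibly empty, whose inequalities can be written down from $M$, $r$ and $\epsilon$. Let $X^*$ and $Y^*$ be the square matrices obtained by padding $P_1$ with zero rows and $P_2$ with zero columns, so that $(X^*,Y^*)\in\B$.

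\begin{property}[Levels of a GS decomposition]\label{prop:true}
For every line $v$, there is a level $s^*(v)$ with $(X^*,Y^*)\in\B_{v,s^*(v)}$. One can take $s^*(v)=0$ for $v\in\K_1$ and $s^*(v)=L$ for $v\in\K_2$.
\end{property}
\begin{proof}
On the block $(\K_2,\K_1)$, the residual in~\eqref{eq:gs} equals $-M(\K_2,\K_1)$. Hence $M(\K_2,\K_1)\le\epsilon$. For a column $j$, let $s\ge0$ be the smallest index such that $M(i,j)\le\theta_s$ for all $i\in\K_2$. Then $s\le L$ and $\|Y^*M(:,j)\|\le\theta_s$. If $s\ge1$, some $i\in\K_2$ has $M(i,j)>\theta_s/2$, and this row has $M(i,l)\le\epsilon$ for all $l\in\K_1$. If $j\in\K_1$, then $s=0$ since $\epsilon\le\tau$. The statement for rows follows by transposition.
\end{proof}

For a corpus, the level of a document measures on a logarithmic scale how much it uses the anchor words.

\begin{defn}[Moves and words]
A pair $(X,Y)\in\B$ defines a \emph{right move} $Z\mapsto ZX$ and a \emph{left move} $Z\mapsto YZ$. These moves have \emph{$v$-level} $s$ if $(X,Y)\in\B_{v,s}$; a move may have several $v$-levels, or none. A \emph{word} $\omega$ is a finite sequence of moves. It acts by composition, as $\omega(Z)=Y_\omega ZX_\omega$.
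\end{defn}

Words are linear, preserve inequalities, and do not increase $\|\cdot\|$. Since $MX\le M+\epsilon$ and $YM\le M+\epsilon$ for all $(X,Y)\in\B$, a word of length $t$ satisfies
\begin{equation}\label{eq:word}
\omega(M)\le M+t\epsilon\qquad\text{and}\qquad \omega(Z_v)\le M+(t+1)\epsilon\quad\text{for } v\in\K .
\end{equation}

\begin{property}[Action of a word on a rank-one term]\label{prop:action}
Let $j\in\K_1$, and write $Z_j=wh^T$ with $w=M(:,j)$ and $h^T=P_1(j,:)$. Let $\omega$ be a word of length at most $T$.
\begin{itemize}
\item[(a)] If $\omega$ contains a left move of $j$-level $s$, then $\|Y_\omega w\|\le2\theta_s$.
\item[(b)] If $\omega$ contains a right move of $j$-level $s\ge1$, then $\|h^TX_\omega\|\le2\xi/\theta_s$.
\item[(c)] If each right move of $\omega$ has a $j$-level at most $s$, then $\|MX_\omega(:,j)-w\|\le2T\theta_s$.
\end{itemize}
\end{property}
\begin{proof}
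(a) Write $Y_\omega=Y''YY'$, where $Y$ is the move in question. By~\eqref{eq:word}, $Y'w\le w+T\epsilon$, hence $\|Y_\omega w\|\le\theta_s+T\epsilon\le2\theta_s$.

(b) Write $X_\omega=X'XX''$ in the same way. By~\eqref{eq:word}, $wh^TX'\le M+T\epsilon$. If $X(l,:)\ne0$, there is a row $i$ with $w_i>\theta_s/2$ and $M(i,l)\le\epsilon$. The entry $(i,l)$ of the last inequality then gives $(h^TX')_l\le2\xi/\theta_s$. The claim follows because $X$ and $X''$ are column-substochastic.

(c) Write $X_\omega=X_1\cdots X_t$, and let $x_k$ be the $j$th column of $X_{k+1}\cdots X_t$. Then $Mx_t=w$ and $Mx_k\le w+T\epsilon$. The difference $Mx_k-Mx_{k-1}=(M-MX_k)x_k$ is within $\epsilon$ of $Y_kMx_k$, whose norm is at most $\theta_s+T\epsilon$. Each of these $t$ differences therefore has norm at most $\theta_s+\xi\le2\theta_s$.
\end{proof}

The bounds (a) and (b) may both be much larger than $\epsilon$, but the threshold cancels in their product. This is why no condition number will appear. We say that a word is \emph{$v$-crossed} if it contains a left move of $v$-level $s$ and a right move of $v$-level $s'$, for some $s\le s'$.

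\begin{property}[Crossed words]\label{prop:cross}
Let $v\in\K$, and let $\omega$ have length at most $T$. Then $\|\omega(Z_v)\|\le2\tau$ in each of the following cases:
\begin{itemize}
\item $\omega$ is $v$-crossed;
\item $v\in\K_1$ and $\omega$ contains a left move of $v$-level $0$;
\item $v\in\K_2$ and $\omega$ contains a right move of $v$-level $L$.
\end{itemize}
\end{property}
\begin{proof}
Let $v\in\K_1$. If there is a left move of level $0$, use Property~\ref{prop:action}(a) and $\|h\|\le1$. If $\omega$ is crossed with $1\le s\le s'$, then (a) and (b) give $\|\omega(Z_v)\|\le4\xi\theta_s/\theta_{s'}\le2\tau$. Transposition exchanges left and right moves and replaces the level $s$ by $L-s$. It therefore preserves crossed words, and gives the statements for $v\in\K_2$.
\end{proof}

\section{Convex Optimization Model and Rounding Algorithm}\label{sec:model}

\subsection{Convex optimization model}

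By Property~\ref{prop:true}, we may require $(X,Y)$ to lie, for every line $v$, in the convex hull of $\B_{v,0}\cup\dots\cup\B_{v,L}$. Let $\Cc$ be the polytope of tuples $\pi=\big(X,Y,(p_{v,s},X_{v,s},Y_{v,s})_{v,s}\big)$ such that, for every line $v$,
\begin{equation}\label{eq:lift}
\sum_{s=0}^L(p_{v,s},X_{v,s},Y_{v,s})=(1,X,Y),\qquad p_{v,s}\ge0,\qquad (X_{v,s},Y_{v,s})\in p_{v,s}\B_{v,s}.
\end{equation}
The last condition means that the right-hand sides of the inequalities defining $\B_{v,s}$ are multiplied by $p_{v,s}$. In particular, $X_{v,s}$ and $Y_{v,s}$ vanish when $p_{v,s}=0$. Let $\pi^*\in\Cc$ be the point given by $(X^*,Y^*)$ and $p_{v,s^*(v)}=1$ for all $v$.

A \emph{cut} is a pair $a=(v,u)$, where $v$ is a line and $u\in\{0,\dots,L+1\}$. It defines the following linear functions of $\pi$:
\[
\lambda_a=\sum_{s<u}p_{v,s},\qquad X_a=\sum_{s<u}X_{v,s},\qquad Y_a=\sum_{s\ge u}Y_{v,s}.
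\]
We tighten the model as follows. As long as two cuts $a$ and $b$ have not been tied and satisfy $\max_{\Cc}|\lambda_a-\lambda_b|<1$, we \emph{tie} them by adding to $\Cc$ the constraints
\begin{equation}\label{eq:tie}
\lambda_a=\lambda_b,\qquad X_a=X_b,\qquad Y_a=Y_b .
\end{equation}
This takes polynomially many linear programs. It never removes $\pi^*$, because at that point $\lambda_a\in\{0,1\}$, $X_a=\lambda_aX^*$ and $Y_a=(1-\lambda_a)Y^*$ for all $a$. From now on, $\Cc$ denotes the final polytope.

Two cuts are \emph{equivalent} if $\lambda_a=\lambda_b$ everywhere on $\Cc$. Equivalent cuts satisfy~\eqref{eq:tie}, so $\lambda_c$, $X_c$ and $Y_c$ are well defined for an equivalence \emph{class} $c$. For two different classes $c$ and $c'$, linear programming provides a point of $\Cc$ with $|\lambda_c-\lambda_{c'}|=1$. We fix one and call it their \emph{separator}. There are at least two classes, since $\lambda_{(v,0)}=0$ and $\lambda_{(v,L+1)}=1$. For a set $\Hc$ of classes with $2\le|\Hc|\le q+1$, let $\pi(\Hc)\in\Cc$ be the average of the separators of all pairs in $\Hc$. Each separator has weight at least $q^{-2}$ in this average.

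\subsection{Filters}

For $\pi\in\Cc$ and a cut $a=(v,u)$, define
\[
\Phi^\pi(Z)=ZX+YZ\qquad\text{and}\qquad\Phi^\pi_a(Z)=ZX_a+Y_aZ .
\]
When $p_{v,s}>0$, let $\mathsf R_s$ and $\mathsf L_s$ be the right and left moves of the pair $(X_{v,s},Y_{v,s})/p_{v,s}$. They have $v$-level $s$, and
\begin{equation}\label{eq:expand}
\Phi^\pi=\sum_sp_{v,s}(\mathsf R_s+\mathsf L_s),\qquad
\Phi_a^\pi=\sum_{s<u}p_{v,s}\mathsf R_s+\sum_{s\ge u}p_{v,s}\mathsf L_s .
\end{equation}
We call~\eqref{eq:expand} the \emph{expansion along $v$}. It shows that $\Phi^\pi_a$ is the expectation of a random move: a level is drawn with probabilities $p_{v,s}$, and the cut determines the side.

Let $\nu$ be a Poisson variable of mean $2N$, conditioned on $N\le\nu\le4N$. The \emph{filter} of $a$ at $\pi$ is
\[
\Psi_a^\pi=\Ex\big[(\Phi^\pi_a)^\nu\big].
\]
It is the expectation of a random word of length between $N$ and $4N$, and it depends on $a$ only through its class. It is also a polynomial of degree $4N$ in $\Phi_a^\pi$ with rational coefficients, so it can be evaluated exactly in polynomial time. The purpose of the Poisson distribution is to make the two sides of the word almost independent.

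\begin{property}[Decoupling]\label{prop:dec}
Let $c$ be a class and $\pi\in\Cc$. Expand $\Psi^\pi_c$ as a random word $\omega$ using any cut of $c$. Then $\hat X=\Ex[X_\omega]$ and $\hat Y=\Ex[Y_\omega]$ do not depend on that cut, and $\|\Psi_c^\pi(Z)-\hat YZ\hat X\|\le3\epsilon$ for all $Z\in[0,1]^{m\times n}$.
\end{property}
\begin{proof}
We have $\hat X=\Ex[(X_c+(1-\lambda_c)I)^\nu]$ and $\hat Y=\Ex[(Y_c+\lambda_cI)^\nu]$. If $\nu$ were not conditioned, the two matrices to be compared would both equal
\[
e^{2N(Y_c-(1-\lambda_c)I)}\;Z\;e^{2N(X_c-\lambda_cI)},
\]
because left and right multiplications commute. By the Chernoff bound, the conditioning removes an event of probability at most $(2/e)^N+(e^2/16)^N\le\epsilon$. Introducing it in each of the three expectations therefore changes each entry by at most $\epsilon$.
\end{proof}

\subsection{The algorithm}

Algorithm~\ref{alg:main} applies one filter per class to $M$ and factorizes the results. The number of classes can grow with $m$ and $n$, and separating them all at once would spoil the error bound. We therefore keep a list of at most $q$ classes, in the spirit of the frequent items algorithm of Misra and Gries~\cite{MG}.

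\begin{algorithm}[h]
\caption{NMF of a noisy GS matrix}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE An $(r,\epsilon)$-GS matrix $M$, together with $r$ and $\epsilon$.
\ENSURE A sum of at most $r$ nonnegative rank-one matrices.
\STATE Construct the polytope~\eqref{eq:lift}, tighten it with~\eqref{eq:tie}, and set $\Hc=\emptyset$.
\FOR{each class}
\STATE Add the class to $\Hc$.
\STATE If $|\Hc|=q+1$, remove a class $c\in\Hc$ that minimizes $\|\Psi_c^{\pi(\Hc)}(M)\|$.
\ENDFOR
\STATE Set $M_c=\Psi_c^{\pi(\Hc)}(M)$ and $M_{c,0}=0$ for all $c\in\Hc$.
\STATE For $c\in\Hc$ and $1\le k\le r$, run the algorithm of Lemma~\ref{lem:sep} with parameter $k$ on $M_c$ and on $M_c^T$, $\lceil\log_2(2q)\rceil$ times each. Let $M_{c,k}$ be the best resulting approximation of $M_c$.
\STATE By dynamic programming, choose integers $k_c\ge0$ with $\sum_ck_c\le r$ that minimize $\sum_c\|M_c-M_{c,k_c}\|$.
\STATE Return $\sum_cM_{c,k_c}$ in factorized form.
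\end{algorithmic}
\end{algorithm}

\section{Robustness Analysis}\label{sec:analysis}

A matrix $A$ is \emph{$(k,\eta)$-separable} if $\|A-A(:,V)P\|\le\eta$ for a set $V$ of at most $k$ columns and a column-substochastic matrix $P$. For $k=0$, this means $\|A\|\le\eta$. In this section, we prove the following reduction to separable NMF.

\begin{theorem}\label{th:split}
The matrices $M_c\in[0,1]^{m\times n}$ computed by Algorithm~\ref{alg:main} satisfy $M\approx_{17}\sum_{c\in\Hc}M_c$. Moreover, there are integers $r_c\ge0$ with $\sum_cr_c\le r$ such that, for each $c\in\Hc$, the matrix $M_c$ or its transpose is $(r_c,O(q^{16}\epsilon))$-separable.
\end{theorem}

\subsection{Growth of the errors}

Fix $\pi\in\Cc$ and $v\in\K$, and expand $(\Phi^\pi)^t$ along $v$. A term of this expansion is a word, specified by a sequence of levels $s_1,\dots,s_t$ and a side for each position. Its weight is $p_{v,s_1}\cdots p_{v,s_t}$. We call the term \emph{ordered} if all levels used on the right are smaller than all levels used on the left. Let $\Gamma_v^t$ be the weighted sum of the ordered terms, with $\Gamma^0_v$ the identity.

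For a given sequence of levels, the ordered choices of sides are those induced by the $L+2$ cuts of $v$. Hence $\Gamma_v^t$ has total weight at most $L+2$, whereas $(\Phi^\pi)^t$ has total weight $2^t$. An ordered term remains ordered when its last move is deleted. It follows that $\Phi^\pi\Gamma_v^t-\Gamma_v^{t+1}$ is a nonnegative combination of terms that are not ordered, with total weight at most $2(L+2)$. These terms are $v$-crossed, so Property~\ref{prop:cross} gives
\begin{equation}\label{eq:leak}
0\le\sum_{v\in\K}(\Phi^\pi\Gamma_v^t-\Gamma_v^{t+1})(Z_v)\le4q\tau\qquad\text{for }0\le t<4N .
\end{equation}

\begin{lemma}[Stability]\label{lem:stab}
Let $\pi\in\Cc$, and let $G_0,\dots,G_{4N}$ be matrices such that $0\le G_t\le q(M+\tau)$ for all $t$, and $\|\Phi^\pi(G_t)-G_{t+1}\|\le4q\tau$ for $t<4N$. Then
\[
\|M-G_t\|\le3q\|M-G_0\|+O(q^{14}\epsilon)\qquad\text{for }0\le t\le4N .
\]
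\end{lemma}
\begin{proof}
Write $\Phi=\Phi^\pi$ and $\delta=16qN\tau$. For $v\in\K$, let $U_v$ be the binary matrix that indicates the entries where $Z_v\ge\delta$. Let $U$ indicate the union of these sets of entries. With $\circ$ the entrywise product, define the linear map $D(Z)=U\circ\Phi(Z)$, which preserves inequalities.

We first bound the powers of $D$. Let $S_t=\sum_{v\in\K}\Gamma_v^t(U_v)$. Then $0\le S_t\le q$ and $U\le U\circ S_0$. Since $U_v\le Z_v/\delta$, inequality~\eqref{eq:leak} gives $\Phi(S_t)\le S_{t+1}+\frac1{4N}$, and hence $D(U\circ S_t)\le U\circ S_{t+1}+\frac1{4N}U$. By induction,
\[
D^t(U)\le U\circ S_t+\frac1{4N}\sum_{k=0}^{t-1}D^k(U).
\]
A second induction yields $\|D^t(U)\|\le q(1+\frac1{4N})^t\le3q$ for $t\le4N$. Consequently,
\begin{equation}\label{eq:power}
\|D^t(Z)\|\le3q\|Z\|\qquad\text{whenever } Z=U\circ Z\text{ and }t\le4N .
\end{equation}

Now let $\Delta_t=M-G_t$ and $\beta=2q^2\delta$. On the entries where $U=0$, we have $M\le r\delta+\epsilon$ by~\eqref{eq:terms}. On these entries, $M$ and $G_t$ both lie in $[0,\beta]$, so $|\Delta_t|\le\beta$. Next, $\Delta_{t+1}=\Phi(\Delta_t)+E_t$, where
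\[
E_t=(M-\Phi(M))+(\Phi(G_t)-G_{t+1}),\qquad\|E_t\|\le\epsilon+4q\tau\le\beta .
\]
Therefore
\[
U\circ\Delta_{t+1}=D(U\circ\Delta_t)+U\circ\big(\Phi(\Delta_t-U\circ\Delta_t)+E_t\big),
\]
and the last term has norm at most $3\beta$. By~\eqref{eq:power}, $\|U\circ\Delta_t\|\le3q(\|\Delta_0\|+12N\beta)$. This proves the lemma, since $qN\beta=O(q^{14}\epsilon)$.
\end{proof}

\subsection{A decomposition adapted to all solutions of the model}

We now refine the terms $Z_v$. The refinement depends on the unknown set $\K$ and is used only in the analysis.

A level $s$ is \emph{live} for a line $v$ if $p_{v,s}>0$ at some point of $\Cc$. Two cuts of $v$ are equivalent exactly when they split the live levels of $v$ in the same way. A move \emph{violates} the cut $(v,u)$ if it is a right move with a live $v$-level $s\ge u$, or a left move with a live $v$-level $s<u$.

For each $v\in\K$ and each class containing a cut of $v$, take the cut $(v,u)$ of that class with the smallest $u$. Let $\Ec$ be the set of these cuts, so that $|\Ec|\le q$. Let $\Hc^\circ$ be the set of their classes, let $\pi^\circ=\pi(\Hc^\circ)$, and write $\Psi^\circ_a$ for $\Psi_a^{\pi^\circ}$. If $s$ is live for $v\in\K$, then $(v,s)$ and $(v,s+1)$ lie in different classes of $\Hc^\circ$, and their separator has $p_{v,s}=1$. Hence $p_{v,s}\ge q^{-2}$ at $\pi^\circ$. By~\eqref{eq:N}, we obtain the following fact.
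\begin{itemize}
\item[$(*)$] Let $s$ be live for $v\in\K$. A sequence of at least $N$ independent levels, drawn with the probabilities $p_{v,\cdot}$ of $\pi^\circ$, contains $s$ with probability at least $1-\epsilon$.
\end{itemize}
For $a=(v,u)\in\Ec$, define $F_a=\Psi^\circ_a(Z_v)\in[0,1]^{m\times n}$.

\begin{lemma}\label{lem:typed}
The matrices $F_a$ have the following properties.
\begin{itemize}
\item[(a)] If a word $\omega$ of length at most $8N$ contains a move that violates $a$, then $\|\omega(F_a)\|\le3\tau$.
\item[(b)] $M\approx_{14}\sum_{a\in\Ec}F_a$.
\item[(c)] $M\approx_{15}\sum_{a\in\Ec}\Psi_a^\pi(F_a)$ for every $\pi\in\Cc$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $a=(v,u)$, and let $s$ be the live level at which the move violates $a$. By $(*)$, with probability at least $1-\epsilon$, the random word of $\Psi_a^\circ$ contains a move of $v$-level $s$ on the opposite side. The concatenation of the two words is then $v$-crossed, and its length is at most $T$. Property~\ref{prop:cross} gives $\|\omega(F_a)\|\le2\tau+\epsilon$.

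(b) Take $\pi=\pi^\circ$ and $G_t=\sum_{v\in\K}\Gamma^t_v(Z_v)$. By~\eqref{eq:word} and~\eqref{eq:leak}, Lemma~\ref{lem:stab} applies. Since $\|M-G_0\|\le\epsilon$, it gives $M\approx_{14}G_t$ for all $t\le4N$.

For $N\le t\le4N$, compare $\Gamma_v^t(Z_v)$ with the sum of $(\Phi_a^{\pi^\circ})^t(Z_v)$ over the cuts $a\in\Ec$ of $v$. Only live levels occur in the expansions. If a sequence of levels contains all the live levels, its ordered choices of sides are in bijection with these cuts, so it contributes equally to the two expressions. By $(*)$, the other sequences have total probability at most $(L+1)\epsilon$. Each of them contributes, to either expression, its probability times a matrix with entries in $[0,L+2]$. Summing over $v$ gives
\[
\Big\|G_t-\sum_{a=(v,u)\in\Ec}(\Phi_a^{\pi^\circ})^t(Z_v)\Big\|\le q^2\epsilon .
\]
It remains to take $t=\nu$ and to average.

(c) Take $G_t=\sum_{a\in\Ec}(\Phi_a^\pi)^t(F_a)$. By~\eqref{eq:word}, $0\le G_t\le q(M+\tau)$. By~\eqref{eq:expand}, $\Phi^\pi-\Phi^\pi_a$ is a convex combination of moves that violate $a$. Hence (a) gives
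\[
\|\Phi^\pi(G_t)-G_{t+1}\|\le\sum_{a\in\Ec}\|(\Phi^\pi-\Phi_a^\pi)(\Phi_a^\pi)^t(F_a)\|\le3q\tau .
\]
Lemma~\ref{lem:stab} and (b) give $M\approx_{15}G_t$, and we average as before.
\end{proof}

\subsection{The selected classes}

\begin{lemma}\label{lem:kill}
Let $\Hc$ be a set of at most $q+1$ classes, let $c\ne c'$ belong to $\Hc$, and let $\pi=\pi(\Hc)$. Let $a\in\Ec$, and let $F$ be either $F_a$ or $\Psi_a^{\pi'}(F_a)$ for some $\pi'\in\Cc$. Then at least one of $\Psi_c^\pi(F)$ and $\Psi^\pi_{c'}(F)$ has norm at most $4\tau$. If $a\in c'$, then $\|\Psi_c^\pi(F)\|\le4\tau$.
\end{lemma}
\begin{proof}
Let $\sigma$ be the separator of $c$ and $c'$, and let $(X,Y)$ be its first two components. The map $\Phi_c^\sigma$ is $Z\mapsto ZX$ if $\lambda_c(\sigma)=1$, and $Z\mapsto YZ$ if $\lambda_c(\sigma)=0$. Decompose $X$ or $Y$ according to~\eqref{eq:lift} for the line of $a$. This writes $\Phi_c^\sigma$ as the expectation of a random move that violates $a$ with probability at least $|\lambda_c(\sigma)-\lambda_a(\sigma)|$. The same holds for $c'$.

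This probability is at least $1/2$ for one of the two classes, and it equals $1$ for $c$ when $a\in c'$. For such a class, each move of the filter at $\pi$ violates $a$ with probability at least $1/(2q^2)$, independently of the other moves. By~\eqref{eq:N} and Lemma~\ref{lem:typed}(a), the norm is at most $3\tau+\epsilon$.
\end{proof}

For a class $c$, let $A_c=\sum_{a\in\Ec\cap c}F_a$. These matrices are nonnegative, and $A_c=0$ for $c\notin\Hc^\circ$. Each line contributes at most one term to $A_c$, so~\eqref{eq:terms} gives
\begin{equation}\label{eq:Aupper}
A_c\le\Psi_c^\circ(M)+\epsilon .
\end{equation}
The next lemma shows that a class with a large $A_c$ is detected at every point of $\Cc$.

\begin{lemma}\label{lem:heavy}
For all $c\in\Hc^\circ$ and $\pi\in\Cc$, we have $A_c\approx_{15}\Psi_c^\circ(M)$ and $\|A_c\|\le\|\Psi_c^\pi(M)\|+O(q^{15}\epsilon)$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:typed}(b) and~\ref{lem:kill}, $\Psi_c^\circ(M)\approx_{14}\Psi^\circ_c(A_c)$. Summing over $c\in\Hc^\circ$ and using Lemma~\ref{lem:typed}(c) and (b), we get
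\[
\sum_c\Psi_c^\circ(M)\approx_{15}\sum_c\Psi_c^\circ(A_c)\approx_{15}M\approx_{14}\sum_cA_c .
\]
By~\eqref{eq:Aupper}, the matrices $\Psi_c^\circ(M)+\epsilon-A_c$ are nonnegative. Their sum has norm $O(q^{15}\epsilon)$, hence so does each of them. This is the first claim.

Next, apply $\Psi^\circ_c$ to Lemma~\ref{lem:typed}(c). By Lemma~\ref{lem:kill}, each term with $a\notin c$ has norm at most $4\tau$. Thus
\[
A_c\approx_{15}\Psi_c^\circ(M)\approx_{15}\Psi_c^\circ\Psi_c^\pi(A_c).
\]
The second claim follows, since $0\le A_c\le M+O(q^{14}\epsilon)$ and since filters preserve inequalities and do not increase the norm.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $\Hc$ be the final list of Algorithm~\ref{alg:main}, and let $\pi=\pi(\Hc)$. Then $M_c\approx_{16}\Psi_c^\pi(A_c)$ for all $c\in\Hc$, and $M\approx_{17}\sum_{c\in\Hc}M_c$.
\end{lemma}
\begin{proof}
Consider an iteration in which the current list $\Hc'$ has $q+1$ classes, and let $\pi'=\pi(\Hc')$. By Lemma~\ref{lem:kill}, for each $a\in\Ec$, at most one class $c\in\Hc'$ has $\|\Psi_c^{\pi'}(F_a)\|>4\tau$. Since $|\Ec|\le q$, some class has $\|\Psi_c^{\pi'}(F_a)\|\le4\tau$ for all $a$. By Lemma~\ref{lem:typed}(b), this class satisfies $\|\Psi^{\pi'}_c(M)\|=O(q^{14}\epsilon)$, and therefore so does the class that is removed. Lemma~\ref{lem:heavy} now shows that
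\begin{equation}\label{eq:light}
\|A_c\|=O(q^{15}\epsilon)\qquad\text{for every class } c\notin\Hc .
\end{equation}

For $c\in\Hc$, apply $\Psi_c^\pi$ to $M\approx_{14}\sum_{c'}A_{c'}$. The classes $c'\in\Hc\setminus\{c\}$ contribute at most $4q\tau$ in total, by Lemma~\ref{lem:kill}. The classes outside $\Hc$ contribute $O(q^{16}\epsilon)$, by~\eqref{eq:light} and $|\Hc^\circ|\le q$. This proves the first claim. Finally, Lemma~\ref{lem:typed}(c) and~\eqref{eq:light} give $M\approx_{16}\sum_{c\in\Hc}\Psi_c^\pi(A_c)$, and the second claim follows from the first since $|\Hc|\le q$.
\end{proof}

\subsection{Separability of the pieces}

A line of $\K$ may contribute to several classes. We show that it is needed as a generator in only one of them.

\begin{proof}[Proof of Theorem~\ref{th:split}]
In view of Lemma~\ref{lem:sum}, only separability remains to be proved. Assign each column $j\in\K_1$ to the class of $(j,1)$, and each row $i\in\K_2$ to the class of $(i,L)$. Let $\K_c$ be the set of lines assigned to $c$, and let $r_c=|\K_c|$, so that $\sum_cr_c\le r$. By Property~\ref{prop:true}, $\K_c$ contains only columns if $\lambda_c(\pi^*)=1$, and only rows if $\lambda_c(\pi^*)=0$.

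Fix $c\in\Hc$ and let $\pi=\pi(\Hc)$. If $c\notin\Hc^\circ$, then $A_c=0$, so $M_c\approx_{16}0$ and we are done. Suppose that $c\in\Hc^\circ$. Transposition replaces the cut $(v,u)$ by $(v,L+1-u)$ and $\lambda_c$ by $1-\lambda_c$, so we may assume that $\lambda_c(\pi^*)=1$.

Let $\Theta=\Psi_c^\pi\Psi_c^\circ$, and let $V$ be the set of lines $v\in\K$ that have a cut $(v,u_v)$ in $\Ec\cap c$. By Lemmas~\ref{lem:heavy} and~\ref{lem:sum},
\begin{equation}\label{eq:theta}
M_c\approx_{16}\Psi_c^\pi(A_c)=\sum_{v\in V}\Theta(Z_v)\approx_{15}\Theta(M).
\end{equation}
If a row $i$ belongs to $V$, then $\lambda_c(\pi^*)=1$ and $s^*(i)=L$ force $u_i=L+1$. The level $L$ is live for $i$. By $(*)$, the random word of $\Psi^\circ_c$ contains a right move of $i$-level $L$ with probability at least $1-\epsilon$, so $\|\Theta(Z_i)\|\le3\tau$ by Property~\ref{prop:cross}. We can therefore restrict the sum in~\eqref{eq:theta} to the set $V_1=V\cap\K_1$.

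Let $\tilde X=\Ex[X_\omega]$ and $\tilde Y=\Ex[Y_\omega]$, where $\omega$ is the random word of $\Theta$. Using Property~\ref{prop:dec} twice, we have $\|\Theta(Z)-\tilde YZ\tilde X\|\le6\epsilon$ for all $Z\in[0,1]^{m\times n}$. Set $B=\tilde YM\tilde X$ and $g_j^T=P_1(j,:)\tilde X$. Then $g_j\ge0$, $\sum_{j\in V_1}g_j\le1$, and~\eqref{eq:theta} gives
\begin{equation}\label{eq:B}
M_c\approx_{16}B\approx_{16}\sum_{j\in V_1}\tilde YM(:,j)\,g_j^T .
\end{equation}

Let $j\in V_1$. Since $\lambda_c(\pi^*)=1$, we have $u_j\ge1$. By the minimality of $u_j$, the level $s_j=u_j-1$ is live for $j$, and $s_j=0$ if and only if $j\in\K_c$. Expand $\Theta$ along $j$. The word has length at most $8N$, and all its right moves have a $j$-level at most $s_j$. By $(*)$, one of them has $j$-level $s_j$ with probability at least $1-\epsilon$. Averaging Property~\ref{prop:action}(c) and (b), and using $\theta_{s_j}<2$, we obtain
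\[
\|B(:,j)-\tilde YM(:,j)\|\le2T\theta_{s_j},\qquad\text{and}\qquad
\|g_j\|\le\frac{2\xi}{\theta_{s_j}}+\epsilon\le\frac{3\xi}{\theta_{s_j}}\quad\text{if } j\notin\K_c .
\]
Replacing $\tilde YM(:,j)$ by $B(:,j)$ in~\eqref{eq:B} thus costs at most $2T\tau$ if $j\in\K_c$, and at most $6T\xi$ otherwise. Hence, for some $\eta=O(q^{16}\epsilon)$,
\[
\Big\|B-\sum_{j\in V_1}B(:,j)g_j^T\Big\|\le\eta,\qquad\text{where}\qquad\sum_{j\in V_1\setminus\K_c}g_j\le\frac{3r\xi}{2\tau}\le\frac12 .
\]

Let $d$ be the largest distance, in the norm $\|\cdot\|$, from a column of $B$ to $\conv(0,B(:,\K_c))$. The distance to a convex set is a convex function, and here it vanishes at $0$ and at the columns in $\K_c$. The last display therefore gives $d\le\eta+d/2$. So $B$ is $(r_c,2\eta)$-separable, and $M_c$ is $(r_c,2\eta+2\|M_c-B\|)$-separable.
\end{proof}

\section{Factorization of the Separable Pieces}\label{sec:sep}

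The matrices $M_c$ may be ill-conditioned, and we cannot afford additional columns. The following lemma is sufficient for our purpose. Its linear program is a variant of those in~\cite{BRRT,GL}, and its first step adapts the sampling argument of~\cite[Lemma~3.2]{BHR}. Its second step was suggested by the maximal volume principle~\cite{GT} and by the determinantal formulas for hitting times in~\cite{AG}.

We will use the $\varepsilon$-net theorem~\cite{HW,BEHW} in the following form. For a finitely supported probability distribution on $\R^k$ and $0<\alpha\le1/2$, a sample of $O(\frac k\alpha\log\frac2\alpha)$ independent points meets, with probability at least $1/2$, all closed halfspaces of measure at least $\alpha$.

\begin{lemma}\label{lem:sep}
There is a randomized polynomial-time algorithm which, given $A\in[0,1]^{m\times n}$, $k\ge1$ and $\epsilon\in(0,1/2]$, returns a set $R$ of at most $k$ columns and a nonnegative matrix $P'$ with the following property. If $A$ is $(k,\eta)$-separable for some $\eta\ge\epsilon$, then $\|A-A(:,R)P'\|=O(k^3\log(2k)\,\eta)$ with probability at least $1/2$.
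\end{lemma}
\begin{proof}
Let $\|A-A(:,V)P\|\le\eta$, with $|V|\le k$ and $P$ column-substochastic. For a set $S$ of columns, consider the following linear program, in which $X\in\R_+^{S\times S}$ is column-substochastic:
\begin{equation}\label{eq:seplp}
\min_{X,z}\ \|A(:,S)-A(:,S)X\|\quad\text{such that}\quad X(l,j)\le z_l\ \text{ for all } l,j\in S,\qquad\sum_{l\in S}z_l=k .
\end{equation}

\emph{Step 1: reduction to $O(k^2\log(2k))$ columns.} Solve~\eqref{eq:seplp} for the set of all columns. The optimal value is at most $\eta$. Draw $s=O(k^2\log(2k))$ columns independently with probabilities $z_l/k$, and let $S$ be the set obtained. Apply the $\varepsilon$-net theorem to the points $P(:,l)$ with $\alpha=1/(2k)$, and assume that the sample is successful. We claim that all columns of $A$ are within $4\eta$ of $\conv(0,A(:,S))$.

By duality, it suffices to consider a vector $y$ with $\|y\|_1\le1$ and $\mu=\max_jy^TA(:,j)>4\eta$, and to find $l\in S$ with $y^TA(:,l)\ge\mu-4\eta$. If $j$ attains the maximum, then
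\[
\sum_lX(l,j)\big(\mu-y^TA(:,l)\big)+\Big(1-\sum_lX(l,j)\Big)\mu\le\eta .
\]
By Markov's inequality, the columns $l$ with $y^TA(:,l)\ge\mu-2\eta$ have total weight at least $1/2$ in $X(:,j)$, hence also in $z$. For these columns, $P(:,l)$ lies in the halfspace $\{x:y^TA(:,V)x\ge\mu-3\eta\}$. This halfspace has measure at least $1/(2k)$, so it contains $P(:,l)$ for some $l\in S$. For this $l$, we have $y^TA(:,l)\ge\mu-4\eta$, which proves the claim.

\emph{Step 2: reduction to $k$ columns.} If $|S|\le k$, take $R=S$. Otherwise, solve~\eqref{eq:seplp} for $S$. By Step~1, $\|A(:,V)-A(:,S)C\|\le4\eta$ for a column-substochastic matrix $C$. The matrix $CP(:,S)$ is feasible, because the entries of its $l$th row are at most $\sum_aC(l,a)$, and these bounds sum to at most $k$. Hence the optimal value is at most $5\eta$. Let $X$ now denote an optimal solution multiplied by $1-\epsilon$, and let $z$ be the corresponding vector. The error of $X$ is at most $6\eta$.

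For $F\subseteq S$, let $f(F)=\det(I-X(F,F))$. The spectral radius of $X(F,F)$ is at most $1-\epsilon$, so $\epsilon^s\le f(F)\le2^s$. Start from any set $F$ of size $|S|-k$, and exchange an element of $F$ with an element of $S\setminus F$ as long as this more than doubles $f(F)$. This stops after $O(s\log(2/\epsilon))$ exchanges. Let $R=S\setminus F$ and $G=(I-X(F,F))^{-1}\ge0$.

Consider the Markov chain on $S$ that goes from $j$ to $l$ with probability $X(l,j)$, and is killed with the remaining probability. Fix $l\in F$, and let $F'=F\setminus\{l\}$ and $R'=R\cup\{l\}$. For $a\in R'$, let $Q(a,j)$ be the probability that $a$ is the first state of $R'$ visited by the chain started at $j$, time zero included. The matrix
\[
X'=QX(:,R')=X(R',R')+X(R',F')(I-X(F',F'))^{-1}X(F',R')
\]
satisfies $\tr(X')=\sum_{j\in S}\sum_{a\in R'}Q(a,j)X(j,a)\le\sum_jz_j=k$. Since $|R'|=k+1$, some $a\in R'$ has $1-X'(a,a)\ge1/(k+1)$. Cramer's rule, the choice of $F$ and the Schur complement formula give
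\[
\frac1{G(l,l)}=\frac{f(F)}{f(F')}\ge\frac{f(F'\cup\{a\})}{2f(F')}=\frac{1-X'(a,a)}2\ge\frac1{2(k+1)} .
\]
The entry $G(l,j)$ is the expected number of visits to $l$, starting from $j$, before the chain leaves $F$. Hence $G(l,j)\le G(l,l)\le2(k+1)$ for all $l,j\in F$.

Finally, $A(:,F)=A(:,R)X(R,F)+A(:,F)X(F,F)+E$ with $\|E\|\le6\eta$, that is,
\[
A(:,F)=A(:,R)\,X(R,F)G+EG,\qquad\|EG\|\le12s(k+1)\eta .
\]
The matrix $X(R,F)G$ is column-substochastic, since its columns are the distributions of the first visit to $R$. Together with Step~1, this shows that all columns of $A$ are within $(4+12s(k+1))\eta$ of $\conv(0,A(:,R))$. The best weights $P'$ are obtained by linear programming.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $r_c$ be as in Theorem~\ref{th:split}. If $r_c=0$, then $\|M_c-M_{c,0}\|=O(q^{16}\epsilon)$. If $r_c\ge1$, then Lemma~\ref{lem:sep} gives $\|M_c-M_{c,r_c}\|=O(r_c^4q^{16}\epsilon)$, except with probability at most $1/(2q)$. Since $|\Hc|\le q$, all these bounds hold with probability at least $1/2$. The choice $k_c=r_c$ is admissible in Algorithm~\ref{alg:main}, so the output has at most $r$ terms and its error is at most
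\[
\Big\|M-\sum_cM_c\Big\|+\sum_c\|M_c-M_{c,r_c}\|=O(q^{17}\epsilon)+O\big((q+r^4)q^{16}\epsilon\big)=O(q^{20}\epsilon).
\]
There are $(m+n)(L+2)$ cuts. The algorithm solves polynomially many linear programs of polynomial size, evaluates polynomially many filters of degree $4N=8q^3$, and makes polynomially many calls to Lemma~\ref{lem:sep}. The constraints~\eqref{eq:tie} have coefficients in $\{0,\pm1\}$, and each filter is applied directly to $M$. Hence all numbers have polynomial encoding length, and the running time is polynomial.
\end{proof}

\section{Recovery of the Factors and Euclidean Noise}\label{sec:cons}

Let $M^0$ be $(r,0)$-GS, with rank-one terms $Z^0_1,\dots,Z^0_r$. For $\delta\ge0$, let $\mu(\delta)$ be the largest value of
\[
\min_{\text{permutations }\sigma}\ \max_k\|\hat Z_{\sigma(k)}-Z_k^0\|
\]
over the nonnegative matrices $\hat Z_1,\dots,\hat Z_r$ of rank at most one with $\|M^0-\sum_k\hat Z_k\|\le\delta$. This quantity measures how well the factors are determined by the data, regardless of computation. These $r$-tuples form a compact set. Hence, if the NMF of $M^0$ with $r$ terms is unique up to scaling and permutation, then $\mu(\delta)\to0$ as $\delta\to0$.

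\begin{corollary}[Recovery]\label{cor:rec}
Let $M\in[0,1]^{m\times n}$ satisfy $\|M-M^0\|\le\epsilon/3$. In randomized polynomial time, one can compute $r$ nonnegative matrices, each of the form $M(:,j)h^T$ or $wM(i,:)$, such that the following holds with probability at least $1/2$. Up to a permutation, they are within $2\mu(\delta)+\epsilon$ of $Z_1^0,\dots,Z^0_r$, where $\delta=O(q^{20}\epsilon)$.
\end{corollary}
\begin{proof}
By Theorem~\ref{th:main}, the terms $\hat Z_k=W(:,k)H(k,:)$ are, after a permutation, within $\mu(\delta)$ of the $Z_k^0$. Using $m+n$ linear programs, replace each $\hat Z_k$ by a nearest matrix of the form $M(:,j)h^T$ or $wM(i,:)$ with $0\le h,w\le1$. One such matrix is within $\epsilon$ of $Z^0_k$, so the replacement moves $\hat Z_k$ by at most $\mu(\delta)+\epsilon$.
\end{proof}

Guarantees for separable NMF often bound the Euclidean norm of each column of the noise, and involve a condition number~\cite{GV}. The two-sided version of this model reduces to ours by a truncated SVD. We state the reduction for an exact SVD.

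\begin{corollary}[Euclidean noise]
Let $M^0$ be $(r,0)$-GS of known rank $d\ge1$, with $\sigma_d(M^0)\ge\sqrt{mn}/\kappa$. Let $M=M^0+E$, where the root mean square of each row and of each column of $E$ is at most $\zeta>0$. Assume that $\epsilon=40\kappa^2\zeta\le1/2$. Apply Algorithm~\ref{alg:main} to the rank-$d$ truncated SVD of $M$, with its entries clipped to $[0,1]$. Then $\|M^0-WH\|=O(q^{20}\kappa^2\zeta)$ with probability at least $1/2$.
\end{corollary}
\begin{proof}
Let $M_d$ be the truncated SVD. We have $\kappa\ge1$, $\zeta\le1/(2\kappa)$ and $\|E\|_2\le\zeta\sqrt{mn}$. Hence $\|M_d-M^0\|_2\le2\zeta\sqrt{mn}$ and $\|M_d^\dagger\|_2\le2\kappa/\sqrt{mn}$. Wedin~\cite{Wed} proved that $\|A^\dagger-B^\dagger\|_2\le2\|A^\dagger\|_2\|B^\dagger\|_2\|A-B\|_2$ for matrices of equal rank. This gives $\|M_d^\dagger-(M^0)^\dagger\|_2\le8\kappa^2\zeta/\sqrt{mn}$. Comparing the entries
\[
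M_d(i,j)=M(i,:)M_d^\dagger M(:,j)\qquad\text{and}\qquad M^0(i,j)=M^0(i,:)(M^0)^\dagger M^0(:,j),
\]
we obtain $\|M_d-M^0\|\le2\kappa(2\zeta+\zeta^2)+8\kappa^2\zeta\le\epsilon/3$. Clipping does not increase this distance, and Theorem~\ref{th:main} applies.
\end{proof}

\section{Conclusion}

We have shown that generalized separability is enough to make noisy NMF tractable. With the same number of terms as a GS decomposition, and with no condition on the matrix beyond normalization, its entrywise error can be matched in polynomial time up to a factor $(r\log(2/\epsilon))^{O(1)}$. The main step is a deterministic reduction to separable NMF.

The result is theoretical. The exponent $20$ has not been optimized, the linear program~\eqref{eq:lift} is large, and we have not implemented the algorithm. Our analysis also does not apply to the smaller trace minimization model of~\cite{PG}. Natural next steps are to remove the factors $\log(1/\epsilon)$, to obtain a dimension-free guarantee in the Frobenius norm, and to find out whether a few of the disjunctions in~\eqref{eq:lift} suffice for a practical method.

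\end{document}
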